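# UNIVERSAL BELLMAN COMPLETENESS MAKES THE ECHELON BASIS A PARTITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value space is universally Bellman complete if it contains every optimal Bellman update formed from its own rewards and continuations. Anonymous (2027) proved that, in a finite Markov decision process with at least two actions, a space containing the constants has this property exactly when it is the block-constant space of a lumpable partition. The usual proofs of the key step first define the blocks and then assemble their indicators from separating functions. We give a simpler proof of the full theorem in which Gaussian elimination supplies the indicators. If $e$ belongs to the reduced echelon basis, then $|2e-\mathbf 1|$ is a Bellman update that equals one at every pivot. It therefore equals one everywhere, so $e$ is an indicator. The same identity yields a nonadaptive certificate and a sharper partition recovery bound.

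## 1 Introduction

Analyses of fitted value methods often assume that Bellman updates stay inside the chosen function class (Chen & Jiang, 2019). Anonymous (2027, Theorem 3) determined what this assumption means when rewards also range over the class: the class must come from a state partition, and each action must be lumpable on that partition. Most of the work lies in producing the block indicators. Their proof avoids a finite union of hyperplanes to find a function separating all classes of states, sorts its values, and isolates each value with ramps. Do the indicators have to be constructed at all?

One line of earlier work starts with a given partition. Lumpability is then a classical invariance condition (Kemeny & Snell, 1960), and completeness of the piecewise constant action-value class is equivalent to bisimulation (Chen & Jiang, 2019). A second line derives the partition from closure under maxima. This goes back to Kakutani (1941), with elementary treatments by Thomas (2022) and Bilokopytov & Troitsky (2022). The shortest standard argument we know separates classes two at a time and takes minima of the separators. Closest to our method is the recovery theorem of Anonymous (2027, Theorem 18), which examines the positive parts and all pairwise minima of an interpolation basis.

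In this paper, we keep that basis and test each of its members once. A single absolute value shows that the member is an indicator, and disjointness follows because the basis sums to one. The proof needs no equivalence relation, separating function, pairwise comparison, or large reward offset. Appendix B compares the arguments.

Our contributions are as follows:

(1) We prove the full characterization using only row reduction. The entire proof is in Section 3.

(2) We read off a certificate of $d+|A|(d-1)$ nonadaptive queries, where $d$ is the dimension of the value space and $A$ is the action set.

(3) We show that the same identity removes the explicit factors of $d$ from the earlier anchor-based partition recovery bound.

## 2 Preliminaries

### 2.1 Value Spaces and Bellman Updates

Let $S$ and $A$ be finite nonempty sets of states and actions, with $|A|\ge2$. Each action has a row-stochastic matrix $P_a$, and $\gamma\in(0,1)$ is the discount. Rewards $r=(r_a)_{a\in A}$ and a continuation $v\in\mathbb R^S$ give the update

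$$B_rv=\max_{a\in A}\,(r_a+\gamma P_av).$$

Maxima and absolute values are pointwise. Throughout, $F\le\mathbb R^S$ is a linear space of dimension $d$ containing the constant function $\mathbf 1$.

**Definition 1** (Universal Bellman completeness; Anonymous, 2027)**.** We call $F$ *universally Bellman complete* if $B_rv\in F$ whenever $v$ and all the $r_a$ lie in $F$.

### 2.2 Partitions and Lumpability

For a partition $\mathcal P$ of $S$, let $F_{\mathcal P}$ be the space of functions constant on each block. The block indicators $\mathbf 1_C$ form a basis of it. The matrix $P_a$ is *lumpable* with respect to $\mathcal P$ if, for every block $C$, the probability

$$(P_a\mathbf 1_C)(s)=\sum_{x\in C}P_a(s,x)$$

depends only on the block containing $s$. In other words, $P_a\mathbf 1_C\in F_{\mathcal P}$.

## 3 The Structure of Complete Value Spaces

### 3.1 From Two Probes to Partition and Lumpability

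Suppose that $F$ is universally Bellman complete.

**Absolute Values and the Partition.** Given $f\in F$, assign reward $f$ to one action and $-f$ to all the others. Then $B_r0=|f|$, so $F$ is closed under absolute values.

**Lemma 2** (The echelon basis is a partition)**.** *If $F\le\mathbb R^S$ contains $\mathbf 1$ and is closed under absolute values, then $F=F_{\mathcal P}$ for a partition $\mathcal P$ with $d=\dim F$ blocks.*

*Proof.* Write a basis of $F$ as the rows of a matrix and pass to reduced row echelon form. This gives a basis $e_1,\dots,e_d$ and pivot states $x_1,\dots,x_d$ with $e_i(x_j)=\delta_{ij}$. Hence

$$f=\sum_j f(x_j)\,e_j\qquad\text{for every }f\in F.\tag{1}$$

The functions $|2e_i-\mathbf 1|$ and $\mathbf 1$ lie in $F$ and equal one at every pivot. Applying (1) to both gives

$$\boxed{\;|2e_i-\mathbf 1|\;=\;e_1+\dots+e_d\;=\;\mathbf 1.\;}\tag{2}$$

So each $e_i$ takes only the values $0$ and $1$, and at each state exactly one of them equals $1$. The basis thus consists of the indicators of a partition. □

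**Action Isolation and Lumpability.** Fix an action $a$ and a block $C$. Assign reward $\mathbf 1$ to $a$ and $0$ to all other actions, and use the continuation $\mathbf 1_C$. At every state, $a$ is worth at least $1$ and any other action is worth at most $\gamma$. Therefore

$$B_r\mathbf 1_C=\mathbf 1+\gamma P_a\mathbf 1_C.\tag{3}$$

The left side lies in $F=F_{\mathcal P}$ and $\gamma>0$, so $P_a\mathbf 1_C\in F_{\mathcal P}$. This is lumpability.

### 3.2 Exact Characterization

**Theorem 3** (Anonymous, 2027, Theorem 3)**.** *In the setting of Section 2, the following are equivalent.*

*(i) $F$ is universally Bellman complete.*

*(ii) $F=F_{\mathcal P}$ for a unique unordered partition $\mathcal P=\{C_1,\dots,C_d\}$ of $S$, and every $P_a$ is lumpable with respect to $\mathcal P$.*

*Proof.* Under (i), Section 3.1 gives the partition and its lumpability. The partition is unique because its blocks are the minimal nonempty sets whose indicators lie in $F$.

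Under (ii), each $P_a$ maps the block indicators into $F$, so it maps $F$ into $F$. For rewards and a continuation in $F$, the update $B_rv$ is then a maximum of block-constant functions, and so is block-constant. □

This completes the proof of the main theorem. Nothing below is needed for it.

## 4 Consequences for Certification and Recovery

We no longer assume that $F$ is complete. Fix any basis $e_1,\dots,e_d$ of $F$ and states $x_1,\dots,x_d$ with $e_i(x_j)=\delta_{ij}$. Formula (1) and the identity $\sum_je_j=\mathbf 1$ still hold.

### 4.1 Finite Certification

A *membership query* specifies rewards and a continuation in $F$, and succeeds if $B_rv\in F$. Anonymous (2027, Proposition 5) certify completeness with at most $3k-4+|A|k$ adaptive queries when an encoder for $F$ has $k\ge2$ distinct rows. Here $k\ge d$.

**Proposition 4** (Nonadaptive certificate)**.** *There is a list of $d+|A|(d-1)$ membership queries, computed from $F$ and $A$ alone, that all succeed if and only if $F$ is universally Bellman complete. All their rewards and continuations have sup norm at most one.*

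*Proof idea:* List the probes behind (2) and (3). The last block needs no transition probe because $P_a\mathbf 1=\mathbf 1$. Appendix A.1 gives the proof.

For example, the span of $(1,1,1)$ and $(0,1,2)$ has echelon basis $e_1=(1,0,-1)$, $e_2=(0,1,2)$. The function $|2e_1-\mathbf 1|=(1,1,3)$ agrees with $\mathbf 1$ at both pivots but differs at the third state. It lies outside the span, so no choice of dynamics makes this space complete.

### 4.2 Approximate Closure

We use the following quantities from Anonymous (2027). For $R\ge1$, the closure defect $\mathcal E_R(F)$ is the supremum of $\operatorname{dist}_\infty(B_rv,F)$ over $v,r_a\in F$ with $\|v\|_\infty\le1$ and $\|r_a\|_\infty\le R$. The conditioning of the basis is $\kappa=\max_s\sum_j|e_j(s)|$. For two subspaces, $\operatorname{gap}_\infty$ is the largest sup-norm distance from a point in the unit ball of either one to the other subspace.

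**Theorem 5** (Partition recovery)**.** *Let $\varepsilon=\mathcal E_R(F)$ and $\beta=\varepsilon\kappa(1+\kappa)$. If $\beta<2/3$, then there is a partition $\mathcal P=\{C_1,\dots,C_d\}$ with $x_i\in C_i$ such that*

$$\max_i\|e_i-\mathbf 1_{C_i}\|_\infty\le\beta/2,\qquad \operatorname{gap}_\infty(F,F_{\mathcal P})\le\beta\le5\varepsilon.$$

*Proof idea:* An approximate form of (2) places every partial sum of the basis near $\{0,1\}$. Rounding these sums is additive, so it selects one block at each state. Appendix A.2 gives the proof.

For $d\ge2$ and the best choice of pivots, the partition part of Anonymous (2027, Theorem 18) requires $\beta<1/d$ and gives the bounds $(d-1)\beta$ and $2(d-1)\beta$. Our hypothesis can still depend on dimension through $\kappa$.

## 5 Conclusion

In a universally Bellman complete space containing the constants, row reduction already outputs the state partition. One absolute value per basis vector verifies this, and a unit reward for each action then gives lumpability.

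## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A Proofs for Certification and Recovery

### A.1 Nonadaptive probes

*Proof of Proposition 4.* For each $i\le d$, put $g_i=(2e_i-\mathbf 1)/\|2e_i-\mathbf 1\|_\infty$. Query zero continuation with reward $g_i$ for one action and $-g_i$ for the others. For each action $a$ and each $j<d$, query the continuation $e_j/\|e_j\|_\infty$ with reward $\mathbf 1$ for $a$ and $0$ for the others. Evaluation at the pivots shows that all denominators are at least one.

If $F$ is complete, every query succeeds. Conversely, suppose that they all succeed. The first group gives $|2e_i-\mathbf 1|\in F$ for every $i$, which is the only closure used in the proof of Lemma 2. So the $e_j$ are the indicators of a partition $\mathcal P$, they have norm one, and $F=F_{\mathcal P}$. By (3), the second group gives $P_ae_j\in F$ for $j<d$. Finally, $P_ae_d=\mathbf 1-\sum_{j<d}P_ae_j\in F$. Every action is therefore lumpable, and Theorem 3 applies. □

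### A.2 Partition recovery

*Proof of Theorem 5.* By (1),

$$\|f\|_\infty\le\kappa\max_j|f(x_j)|\qquad(f\in F).\tag{4}$$

For $J\subseteq\{1,\dots,d\}$, put $e_J=\sum_{j\in J}e_j$ and $g=2e_J-\mathbf 1$. The pivot values of $g$ are $\pm1$, so $\|g\|_\infty\le\kappa$. Using rewards $\pm g/\kappa$ and zero continuation, we obtain $f\in F$ with $\||g|-f\|_\infty\le\varepsilon\kappa$. Then $|f(x_j)-1|\le\varepsilon\kappa$ for all $j$, and (4) gives $\|f-\mathbf 1\|_\infty\le\varepsilon\kappa^2$. Hence

$$\big\|\,|2e_J-\mathbf 1|-\mathbf 1\,\big\|_\infty\le\beta.\tag{5}$$

Fix a state $s$. By (5), $e_J(s)$ is within $\beta/2<1/3$ of a unique $m(J)\in\{0,1\}$. For disjoint $J$ and $K$, the integer $m(J\cup K)-m(J)-m(K)$ has modulus at most $3\beta/2<1$, so it is zero. Also $m(\{1,\dots,d\})=1$. Thus exactly one index $i$ has $m(\{i\})=1$, and $m(J)=1$ precisely when $i\in J$. Assign $s$ to $C_i$. This defines a partition with $x_i\in C_i$.

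Every subset sum of the errors $w_j=e_j(s)-\mathbf 1_{C_j}(s)$ has modulus at most $\beta/2$. Singletons give the first bound. Summing the positive and negative errors separately gives $\sum_j|w_j|\le\beta$. Therefore

$$\Big\|\sum_jq_je_j-\sum_jq_j\mathbf 1_{C_j}\Big\|_\infty\le\beta\|q\|_\infty\qquad(q\in\mathbb R^d).$$

Both sums take the value $q_j$ at $x_j$, so each has norm at least $\|q\|_\infty$. This proves $\operatorname{gap}_\infty(F,F_{\mathcal P})\le\beta$. The bound on $\sum_j|w_j|$ also gives $\kappa\le1+\beta<5/3$, whence $\beta\le\frac{40}{9}\varepsilon\le5\varepsilon$. □

## B Extended Background and Comparison of Proofs

The conclusion of Lemma 2 is classical. It is the case containing the constants of the description of vector sublattices of $\mathbb R^n$ as spans of disjoint positive vectors (see Bilokopytov & Troitsky, 2022, Corollary 3.3). We compare three earlier routes to it. The first two begin by grouping states on which all of $F$ agrees.

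**Ramps.** Anonymous (2027, Lemma 2) find one function with distinct values on these classes and isolate each value by piecewise linear operations. The same idea underlies the completion of markets by options on a single portfolio (Ross, 1976).

**Two-point separation.** For classes $C_i\ne C_j$, shift and scale a separating function to obtain $f_{ij}\in F$ equal to one on $C_i$ and zero on $C_j$. Then $\mathbf 1_{C_i}=(\min_{j\ne i}f_{ij})_+$. This is the finite form of the Kakutani argument; compare the proof of Theorem 3.2 in Bilokopytov & Troitsky (2022).

**Pairwise minima.** At zero defect, the proof of Anonymous (2027, Theorem 18) uses interpolation to show that $(e_i)_+=e_i$ and that $\min(e_i,e_j)=0$ for all $i\ne j$. It then combines these facts with $\sum_je_j=\mathbf 1$. Choosing $d$ determining coordinates is also a standard tool for lattice-subspaces (Abramovich et al., 1994).

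The table counts the two-argument maxima and minima that each argument, as described, uses to obtain all $d\ge3$ indicators. Each such operation is one use of Bellman closure.

| Argument | Objects prepared first | Operations | Nested operations |
|---|---|---|---|
| Ramps | classes, a generic separator, its sorted values | $3d-4$ | yes |
| Two-point separation | classes, a separator for each pair | $d(d-1)$ | yes |
| Pairwise minima | interpolation basis | $d(d+1)/2$ | no |
| **Identity (2)** | interpolation basis | $d$ | no |

Two-point separation is also short. Compared with it, identity (2) dispenses with the classes, the family of separators, and the iterated minimum. It gives the partition, the equality $F=F_{\mathcal P}$, and the number of blocks in one step.

The interpolation basis and the idea of identifying a lattice expression by its pivot values appear in Anonymous (2027, Theorem 18). Probe (3) is the isolation probe of their Proposition 5, shifted by a constant, and the sufficiency direction is the usual one. Our contribution is to reduce the partition step to identity (2). We have not seen that identity used for this purpose, although an observation this elementary may be folklore.
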